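# Linear Smoothers and the Topology of Discontinuous Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the modes and the persistent homology of a discontinuous density can be read from a linear density estimate. The densities are piecewise Hölder on $\mathbb R^d$, $d\ge2$, with a $\mu$-reach condition on their discontinuity loci. A linear smoother is any estimator that is linear in the empirical measure and whose fluctuations vanish uniformly. For $\mu\le1/\sqrt d$ and a small reach parameter, we prove that some linear smoother consistently estimates the persistence diagrams of degrees $0,\dots,k$ if and only if $d\ge2k+3$. In that case the Hölder minimax rate is attained. Otherwise the van Kampen–Flores theorem forces an error of constant order, although a nonlinear estimator attains this rate in every degree. In the plane and in degree $0$, again for a small reach parameter, a consistent linear smoother exists exactly when $\mu>1/\sqrt2$. Finally, in each dimension $d\ge2$ we exhibit one density for which no nonnegative kernel estimate with small fluctuations recovers the number and heights of the modes, whatever the kernel, bandwidth and prominence threshold.

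## 1 Introduction

The usual way to infer the modes of a density is to smooth the sample and inspect the peaks of the result. This goes back to Parzen (1962). It underlies mean-shift (Comaniciu and Meer, 2002) and many significance tests for modes (Silverman, 1981; Genovese et al., 2016). Persistent homology refines the method: it ranks peaks by prominence, so that those due to noise can be pruned (Chazal et al., 2013), and in higher degrees it describes loops and cavities of the superlevel sets. For Hölder functions, sup-norm stability shows that the diagram of a kernel estimate converges at the optimal rate (Bubenik et al., 2010).

This argument is unavailable for discontinuous densities. Bobrowski et al. (2017) proposed image persistence as a substitute. Henneuse (2024a) showed that a histogram still attains the Hölder rate when the jump set has positive reach. For jump sets with corners and multiple points, controlled by their $\mu$-reach, Henneuse (2024b) treated piecewise-constant signals in all degrees, and Henneuse (2024c) treated the modes and the $H_0$ diagram of piecewise Hölder densities.

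The last two procedures thicken the estimated level sets, which is a nonlinear operation. Henneuse (2024c) motivates this step by an example on which the histogram fails, and by simulations in which mean-shift fails at every bandwidth tried. This leaves open whether a better kernel, or a better linear method of any kind, would succeed.

The classical theory does not answer this question. Over spatially inhomogeneous classes, linear estimators are known to lose a power of $n$ in integral norms (Korostelev and Tsybakov, 1993; Donoho et al., 1996), but they remain consistent. Gaussian smoothing is known to be able to create modes in dimension at least two (Lifshitz and Pizer, 1990; Carreira-Perpiñán and Williams, 2003), but this concerns one kernel. We show that the answer is decided by a problem of embedding simplicial complexes in $\mathbb R^d$.

### Contribution

We work with the piecewise Hölder classes of Henneuse (2024c), and with linear estimators whose fluctuations vanish uniformly.

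- **A dimension threshold** (Theorem 4.2). If $d\ge2k+3$, a linear smoother recovers the diagrams of degrees $0,\dots,k$ at the Hölder minimax rate. If $2\le d\le2k+2$, $\mu\le1/\sqrt d$ and the reach parameter is at most $1/12$, every linear smoother is inconsistent. The obstruction also applies to polynomial estimators of fixed degree with bounded mean (Corollary 4.4).
- **A sharp threshold in the plane** (Theorem 4.5). Under the same bound on the reach parameter, the $H_0$ diagram can be estimated linearly if and only if $\mu>1/\sqrt2$. The numerical example of Henneuse (2024c) has $d=2$ and $\mu=1/\sqrt2$, which is exactly where failure begins.
- **Failure of all nonnegative kernels** (Theorem 4.6). For $\mu\le1/\sqrt2$, a small reach parameter and every $d\ge2$, a single density defeats all of them, even if the kernel and the pruning threshold are chosen from the data.

These failures are not due to a lack of information. A histogram thickened by Euclidean balls attains the Hölder rate in every degree and for every $\mu>0$ (Proposition 4.1). This extends the $H_0$ rate of Henneuse (2024c) to higher homology.

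Two ideas behind the lower bound come from geometry. In the theory of tight polyhedra, connectivity of half-space sections forces a polyhedron to contain a skeleton of its convex hull (Banchoff, 1965; Kühnel, 1995). We use an approximate form of this principle. Building a chain map face by face and then contradicting non-embeddability is the method of Goaoc et al. (2017) for Helly-type theorems. The upper bounds use the stability of distance functions from Chazal et al. (2009).

Section 2 collects background and Section 3 defines the model. Section 4 describes the estimators and states the results, which are proved in Section 5. The Appendix computes the $\mu$-reach of our examples.

## 2 Background

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm and $B(x,s)$ is the closed ball.

### 2.1 Distance function, generalized gradient and $\mu$-reach

Let $A\subset\mathbb R^d$ be closed with compact boundary. Write $d_A$ for the distance to $A$ and $A^s=\{d_A\le s\}$. For $x\notin A$, let $\Theta_A(x)$ be the center of the smallest ball containing the points of $A$ closest to $x$. It lies in their convex hull. The generalized gradient is
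$$\nabla d_A(x)=\frac{x-\Theta_A(x)}{d_A(x)}.$$
We write $\operatorname{reach}_\mu(A)\ge R$ if $|\nabla d_A|\ge\mu$ on $\{0<d_A<R\}$. Such a set has two properties.

**(D1)** From any $x$ with $0<d_A(x)<R$ starts a unit-speed path $\gamma$ that ends on $\{d_A=R\}$ and satisfies $d_A(\gamma(t))\ge d_A(x)+\mu t$ (Lieutier, 2004; Chazal et al., 2009).

**(D2)** For $s<R$, there is a retraction of $A^s$ onto $A$ that moves each point by at most $2s/\mu^2$ (Kim et al., 2020, Theorem 12; Henneuse, 2024c, Lemma 5.7).

The references treat compact sets. If $A$ has bounded complement, one first intersects it with a large ball. We also use the following inequality of Chazal et al. (2009), valid for $x\notin A$ and all $y$:
$$d_A(y)^2\le d_A(x)^2+2d_A(x)\,|\nabla d_A(x)|\,|y-x|+|y-x|^2.\tag{1}$$
It follows by expanding $|y-p|^2$ and averaging over the closest points $p$ to $x$.

### 2.2 Filtrations and persistence diagrams

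Homology is singular, with coefficients in $\mathbb Z/2\mathbb Z$. A function $u:\mathbb R^d\to\mathbb R$ defines the persistence modules $(H_j(\{u\ge\lambda\}))_{\lambda\in\mathbb R}$. Two modules are $\varepsilon$-interleaved if there are morphisms in both directions that lower the level by $\varepsilon$ and whose composites are the maps induced by inclusion. Our loss is
$$\ell_k(u,v)=\inf\{\varepsilon:\text{ the modules of $u$ and $v$ are $\varepsilon$-interleaved in each degree }j\le k\}.$$
For $q$-tame modules, this is the largest bottleneck distance between the diagrams of degrees $0,\dots,k$ (Chazal et al., 2016). Using interleavings spares us any tameness assumption on estimators. The loss satisfies the triangle inequality and $\ell_k(u,v)\le\|u-v\|_\infty$.

### 2.3 An embedding obstruction

We need the homological form of the van Kampen–Flores theorem.

**Theorem (Goaoc et al., 2017).** Let $c$ be a chain map from the simplicial chains of the $q$-skeleton of a simplex with $2q+3$ vertices to the singular chains of $\mathbb R^{2q}$, sending each vertex to a point. Then there are disjoint faces $\sigma,\tau$ such that the supports of $c(\sigma)$ and $c(\tau)$ intersect.

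For $q=1$ this expresses the non-planarity of the complete graph on five vertices.

## 3 Framework

We observe $X_1,\dots,X_n$, i.i.d. with a density $f$ that vanishes outside $[0,1]^d$. We regard $f$ as a function on $\mathbb R^d$, so that the edge of its support is treated like any other discontinuity. With this convention, the assumptions are those of Henneuse (2024c).

Fix $L,R>0$ and $\alpha,\mu\in(0,1]$. Let $M_1,\dots,M_l$ be disjoint open sets, all but one bounded, whose closures cover $\mathbb R^d$.

- **A1.** On each $M_i$, $|f(x)-f(y)|\le L|x-y|^\alpha$. We write $f_i$ for the continuous extension of $f|_{M_i}$ to $\overline{M_i}$.
- **A2.** For all $x$, $f(x)=\max\{f_i(x):x\in\overline{M_i}\}$.
- **A3.** For all $I\subset\{1,\dots,l\}$, $\operatorname{reach}_\mu\big(\bigcup_{i\in I}\partial M_i\big)\ge R$.

The class of such densities is $S_d=S_d(L,\alpha,\mu,R)$. A *mode* is a local maximum at which $f>0$. Mode inference uses one more condition.

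- **A4.** For each mode $x$ and each $y\in B(x,h_0)$, $f(x)-f(y)\ge C|x-y|^\alpha$.

The reference rate is
$$\delta_n=(\log n/n)^{\alpha/(d+2\alpha)},$$
which is minimax for the $H_0$ diagram of Hölder densities (Henneuse, 2024c, Appendix A).

**Definition 3.1.** A *linear smoother* is a sequence of estimators
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad x\in\mathbb R^d,$$
where each $K_n(x,\cdot)$ is deterministic and integrable on $[0,1]^d$, such that for every $f\in S_d$,
$$\|\hat f_n-\mathbb E_f\hat f_n\|_\infty\to0\quad\text{in probability}.\tag{2}$$

The weights may change sign and depend on $x$ in any way. We assume nothing about the bias. For standard kernel and linear wavelet estimators at resolution $h$, condition (2) holds when $nh^d/\log n\to\infty$.

## 4 Procedures and results

In this section $1/h$ is an integer and $h\asymp(\log n/n)^{1/(d+2\alpha)}$. We say that an estimator *attains the rate $\delta_n$ up to degree $k$* if, for some constant $c$ and all large $n$,
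$$\sup_{f\in S_d}\mathbb P_f\big(\ell_k(\hat f_n,f)>c\,\delta_n\big)\le1/n.$$

### 4.1 A nonlinear benchmark

For each cube $Q$ of the grid of step $h$, let $c_Q$ be its center and $\hat f_Q=\#\{i:X_i\in Q\}/(nh^d)$. Set
$$\hat g(x)=\max\{\hat f_Q:|x-c_Q|\le r\},\qquad r=16\sqrt d\,h/\mu^3.$$
This is the thickened histogram of Henneuse (2024c), with Euclidean balls in place of cubes and a larger radius.

**Proposition 4.1.** For all parameters and every $k\ge0$, the estimator $\hat g$ attains the rate $\delta_n$ up to degree $k$.

### 4.2 Linear estimation of persistence diagrams

**Theorem 4.2.** Let $d\ge2$ and $k\ge0$.

1. Suppose $d\ge2k+3$. For all parameters, there is a linear smoother that attains the rate $\delta_n$ up to degree $k$. It can be chosen continuous, nonnegative, and within $1/n$ of the histogram in $L^1$.
2. Suppose $d\le2k+2$, $\mu\le1/\sqrt d$ and $R\le1/12$. Then every linear smoother satisfies
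$$\lim_{n\to\infty}\ \sup_{f\in S_d}\mathbb P_f\big(\ell_k(\hat f_n,f)\ge2^{-d-9}\big)=1.$$

The condition $\mu\le1/\sqrt d$ is already needed to admit the corners of a cube. For these $\mu$ and $R$, there is no dimension $d\ge2$ in which a linear smoother recovers the diagrams of all degrees $0,\dots,d-1$.

The lower bound uses only densities that are constant on the cells of one known partition. Let $N=2^d+1$. Let $M_1,\dots,M_{N-1}$ be the open cubes of side $1/6$ that tile $[\frac13,\frac23]^d$, and let
$$M_N=(\tfrac16,\tfrac56)^d\setminus[\tfrac13,\tfrac23]^d.$$
For $a\in[-\frac1{10},\frac1{10}]^N$, let $f_a=\frac32+a_i$ on $M_i$. On $(0,1)^d\setminus[\frac16,\frac56]^d$, let $f_a$ be the constant that makes the total mass one. This constant lies in $(0,1)$. Boundary values are given by A2. By Lemma A.1, $f_a\in S_d$ whenever $\mu\le1/\sqrt d$ and $R\le1/12$.

The next statement shows that any method that is accurate on this family must be far from linear.

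**Proposition 4.3.** Let $q=\lceil d/2\rceil$, $0<t\le1/20$ and $\mathcal A_t=\{0,-t/2,-t,-2t\}^N$. Let $(u_a)_{a\in\mathcal A_t}$ be arbitrary real functions on $\mathbb R^d$. Define
$$\omega=\max\Big\{\big\|u_{(a+b)/2}-\tfrac12(u_a+u_b)\big\|_\infty:\ a,\ b,\ \tfrac{a+b}2\in\mathcal A_t\Big\}.$$
Then
$$\max\Big(\omega,\ \max_{a\in\mathcal A_t}\ell_{q-1}(u_a,f_a)\Big)\ge2^{-q-4}\,t.$$

**Corollary 4.4.** Take the assumptions of Theorem 4.2(2). Suppose that $\hat f_n(x)$ is, for each $x$, a U-statistic of order at most $D$, and that $\|\mathbb E_f\hat f_n\|_\infty\le\Lambda$ on $S_d$, where $D,\Lambda\ge1$. Then there is $f\in S_d$ such that, for every sample,
$$\ell_k(\hat f_n,f)+\|\hat f_n-\mathbb E_f\hat f_n\|_\infty\ge\frac{c_d}{\Lambda D^2},$$
where $c_d>0$ depends only on $d$.

For fixed $\Lambda$, both terms can be of order $\delta_n$ only if $D$ grows at least as a power of $n$.

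### 4.3 Modes in the plane

Let $d=2$ and consider the equilateral triangular lattice of side $h$. At each vertex $v$, let $\hat f_v$ be the proportion of observations in $B(v,h/20)$, divided by the area of this disc. Let $\hat f^{\triangle}$ interpolate these values linearly on each triangle.

**Theorem 4.5.** Let $d=2$ and $R\le1/12$. A linear smoother that is consistent for $\ell_0$ on $S_2$ exists if and only if $\mu>1/\sqrt2$. In that case $\hat f^\triangle$ is a linear smoother that attains the rate $\delta_n$ in degree $0$.

In the plane, all superlevel sets of the densities $f_a$ are connected. The negative part therefore has a direct meaning for modes. On one of these densities, the smoother either misjudges the maximum by a constant or displays a spurious peak of non-vanishing prominence.

### 4.4 Kernel estimators and mean-shift

For $d\ge3$, Theorem 4.2 provides a linear smoother for the $H_0$ diagram. The next result shows that it cannot be a convolution with a nonnegative kernel when $\mu\le1/\sqrt2$.

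**Theorem 4.6.** Let $d\ge2$, $\mu\le1/\sqrt2$, $R\le1/40$, $h_0\le1/4$ and $0<C\le\min(L,1/200)$. There is $f\in S_d$, satisfying A4 and having four modes, with the following property. Let $K$ be any probability density on $\mathbb R^d$, and let $u$ be any function with $\|u-K*f\|_\infty\le1/200$. Then:

1. $\ell_0(u,f)\ge1/200$.
2. If the $H_0$ diagram of $u$ is defined, there is no $\theta\ge0$ for which its points of lifetime greater than $\theta$ correspond bijectively to the modes of $f$, with each birth at distance less than $1/200$ from the height of the mode.

The statement is deterministic, so $K$ and $\theta$ may depend on the data. For example, let $u$ be the Gaussian kernel estimate, whose peaks are the targets of Gaussian mean-shift. If $nh_n^d/\log n\to\infty$, the hypothesis holds with probability tending to one, simultaneously for all bandwidths in $[h_n,1]$ (Einmahl and Mason, 2005). No choice of bandwidth in this range, followed by any pruning by prominence, recovers the number and heights of the modes.

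## 5 Proofs of main results

### 5.1 Proof of Proposition 4.1

We show that neither $f$ nor $\hat g$ has a long-lived cycle at scale $h$, and that two nearby functions with this property are interleaved.

Let $\nu=\max_Q|\hat f_Q-\mathbb E\hat f_Q|$ and $\varepsilon=h^\alpha+\nu$. Constants, including those in $O(\cdot)$, depend only on the class and on $k$. We assume that $n$ is large. Put $\Sigma=\bigcup_i\partial M_i$ and call $d_\Sigma(x)$ the *depth* of $x$.

#### 5.1.1 Ingredient 1: local structure of the density

**Lemma 5.1.** Let $x\in\overline{M_i}$ have depth less than $R$. There is a path from $x$ to $\{d_\Sigma=R\}$ that lies in $M_i$ after its initial point, and whose points $y$ satisfy
$$d_\Sigma(y)\ge d_\Sigma(x)+\mu|y-x|.$$

*Proof.* For $x\in M_i$ this follows from (D1). For $x\in\partial M_i$, apply (D1) at points of $M_i$ tending to $x$ and extract a uniform limit by the Arzelà–Ascoli theorem. The limit lies in $\overline{M_i}$ and has depth at least $\mu t$ at time $t$. ∎

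We call this an *escape path*. It implies the following.

> $(*)$ For $s\le R$, each point of $\overline{M_i}$ is within $s/\mu$ of the center of an open ball of radius $s$ contained in $M_i$.

Since $\int f=1$, property $(*)$ and A1 bound $\|f\|_\infty$ uniformly over the class. Bernstein's inequality and a union bound then give
$$\varepsilon=O(\delta_n)\quad\text{with probability at least }1-1/n.\tag{3}$$

**Lemma 5.2.** If $\operatorname{reach}_\mu(A)\ge R>2s$, then $A\cap B(x,s)$ is empty or can be contracted inside $A\cap B(x,5s/\mu^2)$.

*Proof.* If $B(x,s)$ meets $A$, it lies in $A^{2s}$. Contract linearly inside the ball and compose with the retraction (D2). ∎

**Lemma 5.3.** Let $B$ be a ball of radius $\rho=O(h)$ and let $\lambda\in\mathbb R$. There are $\lambda'\in[\lambda-O(\varepsilon),\lambda]$ and a union $U$ of closed pieces $\overline{M_i}$ such that
$$f>\lambda'+\nu\ \text{ on }B\cap U,\qquad f<\lambda'-\nu\ \text{ on }B\setminus U.$$
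Moreover, $\operatorname{reach}_\mu(U)\ge R$.

*Proof.* By $(*)$ with $s=\rho$ and a volume comparison, at most $(3/\mu)^d$ closed pieces meet $B$. For each of them, the range of $f_i$ on $B\cap\overline{M_i}$, enlarged by $\nu$, lies in a closed interval of length $L(2\rho)^\alpha+2\nu$. Some $\lambda'\in[\lambda-O(\varepsilon),\lambda]$ avoids all these intervals.

Let $I$ index the intervals above $\lambda'$ and set $U=\bigcup_{i\in I}\overline{M_i}$. The two inequalities follow from A2. Outside $U$, the sets $U$ and $\bigcup_{i\in I}\partial M_i$ have the same closest points, so A3 gives the last claim. ∎

#### 5.1.2 Ingredient 2: from local acyclicity to interleaving

Consider a bounded function $g$, which may depend on $n$ and on the sample.

- Call $g$ *close to $f$* if for every $x$ there are $y,y'$ within $O(h)$ of $x$ with $g(y)\ge f(x)-O(\varepsilon)$ and $f(y')\ge g(x)-O(\varepsilon)$.
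- Call $g$ *locally $k$-acyclic* if for each constant $\kappa$ there is a constant $\kappa'$ with the following property, for large $n$ and all $x,\lambda$. Every reduced cycle of degree at most $k$ in $\{g\ge\lambda\}\cap B(x,\kappa h)$ bounds in $\{g\ge\lambda-\kappa'\varepsilon\}\cap B(x,\kappa'h)$.

By Lemmas 5.2 and 5.3, $f$ is locally $k$-acyclic for every $k$.

**Lemma 5.4.** If $g$ is close to $f$ and locally $k$-acyclic, then $\ell_k(g,f)=O(\varepsilon)$.

*Proof.* We use the method of acyclic carriers. Let $\mathcal C$ be the complex generated by the singular simplices of $\mathbb R^d$ that fit in an open ball of radius $h$. By subdivision, the chains of $\mathcal C$ supported in any given set compute the homology of that set. Write $f(c)$ and $g(c)$ for the infima of $f$ and $g$ on the support of a chain $c$.

We build a chain map $\phi:\mathcal C\to\mathcal C$ in degrees at most $k+1$ such that, for each simplex $\sigma$,
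$$\phi\sigma\text{ lies within }O(h)\text{ of }\sigma,\qquad g(\phi\sigma)\ge f(\sigma)-O(\varepsilon).$$
Closeness defines $\phi$ on points. Suppose it is defined below degree $j$, and let $\sigma$ have degree $j$. Then $\phi(\partial\sigma)$ is a reduced cycle within $O(h)$ of $\sigma$, on which $g\ge f(\sigma)-O(\varepsilon)$. Local acyclicity provides a filling in $\mathcal C$, which we take as $\phi\sigma$. Exchanging $f$ and $g$ gives a chain map $\psi$ with the symmetric properties.

Next, define $T\sigma$ by induction for $\deg\sigma\le k$, as a filling of the reduced cycle $\sigma+\psi\phi\sigma+T\partial\sigma$. By local acyclicity of $f$, it can be chosen within $O(h)$ of $\sigma$ and with $f(T\sigma)\ge f(\sigma)-O(\varepsilon)$. Thus $\psi\phi$ is chain homotopic to the identity, with a loss of $O(\varepsilon)$ in level. The same holds for $\phi\psi$.

The inductions have a bounded number of steps, and the maps do not depend on $\lambda$. They therefore induce an $O(\varepsilon)$-interleaving in each degree at most $k$. ∎

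#### 5.1.3 Ingredient 3: geometry of the thickened sets

**Lemma 5.5.** Let $\operatorname{reach}_\mu(U)\ge R$. Let $P$ be closed, with compact boundary, and at Hausdorff distance at most $e$ from $U$. If $r=8e/\mu^2\le R/8$, then $\operatorname{reach}_{\mu/4}(P^r)\ge R/4$.

*Proof.* Let $0<d_{P^r}(x)<R/4$ and put $s=d_P(x)>r$. The closest points to $x$ in $P^r$ and in $P$ correspond under a homothety centered at $x$. Hence the two generalized gradients agree.

By (D1), there is $y$ with $|y-x|\le4e/\mu$ and $d_U(y)=d_U(x)+4e$. So $d_P(y)\ge s+2e$. Inequality (1) gives
$$4se\le\frac{8se}{\mu}|\nabla d_P(x)|+\frac{16e^2}{\mu^2}.$$
Therefore $|\nabla d_P(x)|\ge\mu/2-2e/(\mu s)\ge\mu/4$. ∎

#### 5.1.4 Assembling the ingredients

Set $e=2\sqrt d\,h/\mu$, so that $r=8e/\mu^2$. By $(*)$, each point of $\overline{M_i}$ is within $e$ of the center of a grid cube contained in $\overline{M_i}$. Conversely, $\hat f_Q\le\sup_Qf+\nu$ for every cube. So $\hat g$ is close to $f$.

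To prove local acyclicity, fix $x$, $\lambda$ and $s=\kappa h$. Apply Lemma 5.3 to $B(x,\rho)$ with $\rho=2(e+r+81s/\mu^2)$. Let $P_0=\{c_Q:\hat f_Q\ge\lambda'\}$, so that $\{\hat g\ge\lambda'\}=P_0^r$. For a cube $Q\subset B(x,\rho)$,
$$Q\subset U\ \Longrightarrow\ c_Q\in P_0\ \Longrightarrow\ Q\cap U\ne\emptyset.$$
If $U$ is empty there is nothing to prove. Otherwise the set
$$P=\big(P_0\cap B(x,\rho/2)\big)\cup\{y\in U:|y-x|\ge\rho/2-e\}$$
is at Hausdorff distance at most $e$ from $U$. Also, $P^r$ and $P_0^r$ coincide in $B(x,80s/\mu^2)$. By Lemmas 5.5 and 5.2, the set $\{\hat g\ge\lambda\}\cap B(x,s)$ is empty or contracts in $\{\hat g\ge\lambda'\}\cap B(x,80s/\mu^2)$.

Lemma 5.4 and (3) complete the proof. ∎

The same argument, with exact cell averages and $h\to0$, interleaves the modules of $f$ arbitrarily closely with pointwise finite-dimensional ones. They are therefore $q$-tame, and $f$ has well-defined diagrams in all degrees.

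### 5.2 Proof of Theorem 4.2(1)

We reproduce the filtration of $\hat g$ by linear interpolation on an embedded complex.

Let $W$ be the $(k+1)$-skeleton of the nerve of the balls $B(c_Q,r)$, $Q\subset[0,1]^d$. Let $W_\lambda$ be the subcomplex induced by the vertices with $\hat f_Q\ge\lambda$. The functorial nerve theorem for closed convex covers (Bauer et al., 2023) gives isomorphisms
$$H_j(\{\hat g\ge\lambda\})\cong H_j(W_\lambda),\qquad j\le k,\ \lambda>0,$$
compatible with inclusions.

Place the vertex $Q$ at a point $v_Q$ interior to $Q$, with these points in general position. Two simplices of $W$ involve at most $2k+4\le d+1$ vertices, which are affinely independent. So $W$ is linearly embedded in $(0,1)^d$.

Triangulate $\mathbb R^d$ so that a subdivision of $W$ is a full subcomplex and all simplices meeting $W$ lie in $(0,1)^d$. Let $\psi_Q$ be the piecewise linear function that equals the barycentric coordinate of $Q$ on $W$ and vanishes at all vertices outside $W$. These functions do not depend on the data. They are nonnegative and their sum is at most one. Set $u=\sum_Q\hat f_Q\psi_Q$.

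A superlevel set of a simplexwise linear function deformation retracts onto the subcomplex induced by the vertices it contains. Let $\lambda>0$. By fullness, $\{u\ge\lambda\}$ and $W\cap\{u\ge\lambda\}$ retract onto the same subcomplex of the fine triangulation. In the original triangulation of $W$, the second set retracts onto $W_\lambda$. So the inclusion $W_\lambda\subset\{u\ge\lambda\}$ is a homotopy equivalence. For $\lambda\le0$, the superlevel sets of $u$ and $\hat g$ both equal $\mathbb R^d$. Hence $\ell_k(u,\hat g)=0$.

It remains to make the estimator close to the histogram. Let $\Phi_\eta$ be a homeomorphism that is the identity outside the open grid cubes of $[0,1]^d$. Inside each such $Q$, let it act radially from $v_Q$ and send the homothetic copy of $Q$ of ratio $1-\eta$ into the copy of ratio $\eta$. As $\eta\to0$, dominated convergence gives $\psi_Q\circ\Phi_\eta\to\mathbf 1_Q$ in $L^1$.

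Since $\sum_Q\hat f_Q=h^{-d}$, a small deterministic $\eta$ puts $\hat f_n=u\circ\Phi_\eta$ within $1/n$ of the histogram. This estimator is linear and has the same persistence modules as $u$. It also satisfies $\|\hat f_n-\mathbb E\hat f_n\|_\infty\le\nu$. Proposition 4.1 and (3) conclude the proof. ∎

### 5.3 Proofs of Proposition 4.3, Theorem 4.2(2) and Corollary 4.4

*Proof of Proposition 4.3.* Let $\varepsilon=2^{-q-4}t$. Suppose that $\omega<\varepsilon$ and that $\ell_{q-1}(u_a,f_a)<\varepsilon$ for all $a\in\mathcal A_t$. The interleaving in degree $0$ gives
$$\sup u_a\le\max f_a+\varepsilon,\qquad\{u_a\ge\max f_a-\varepsilon\}\ne\emptyset.\tag{4}$$

Choose a set $V$ of $2q+3$ pieces as follows.

- If $d\ge3$, take central cubes only. This is possible because $2q+3\le2^d$. Every union of their closures is star-shaped.
- If $d=2$, take all five pieces $M_1,\dots,M_5$. Their closures meet pairwise.

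In both cases, for every nonempty $\sigma\subset V$, the set $\bigcup_{i\in\sigma}\overline{M_i}$ has zero reduced homology in degrees at most $q-1$.

Let $a(\sigma)$ have coordinates $0$ on $\sigma$ and $-t$ elsewhere. For $s\ge0$, put
$$U_\sigma(s)=\{u_{a(\sigma)}\ge\tfrac32-s\}.$$
These sets have three properties.

*Filling.* If $s+\varepsilon<t$, every reduced cycle of degree at most $q-1$ in $U_\sigma(s)$ bounds in $U_\sigma(s+2\varepsilon)$. Indeed, the map induced by this inclusion factors through the homology of
$$\{f_{a(\sigma)}\ge\tfrac32-s-\varepsilon\}=\bigcup_{i\in\sigma}\overline{M_i}.$$
In degree $0$ the map thus has rank at most one, so $U_\sigma(s)$ lies in one path component of $U_\sigma(s+2\varepsilon)$.

*Nesting.* If $\sigma\subset\tau$, then $U_\sigma(s)\subset U_\tau(2s+3\varepsilon)$. To see this, let $b=2a(\sigma)-a(\tau)$. Then $b\in\mathcal A_t$ and $\max f_b=\frac32$. By (4) and the bound on $\omega$, on $U_\sigma(s)$ we have
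$$u_{a(\tau)}\ge2u_{a(\sigma)}-u_b-2\varepsilon\ge\tfrac32-2s-3\varepsilon.$$

*Disjointness.* If $\sigma\cap\tau=\emptyset$ and $s+2\varepsilon<t/2$, then $U_\sigma(s)\cap U_\tau(s)=\emptyset$. To see this, let $m=(a(\sigma)+a(\tau))/2$. Then $m\in\mathcal A_t$ and $\max f_m=\frac32-\frac t2$. At a common point we would have $u_m\ge\frac32-s-\varepsilon$, contrary to (4).

Now define $s_0=\varepsilon$ and $s_j=2s_{j-1}+5\varepsilon$. Then $s_j=(6\cdot2^j-5)\varepsilon$, so $s_q+2\varepsilon<t/2$. We construct a chain map $c$ on the $q$-skeleton of the simplex with vertex set $V$, with $c(\sigma)$ supported in $U_\sigma(s_{\dim\sigma})$.

For vertices, choose points using (4). Let $\tau$ have dimension $j\in\{1,\dots,q\}$. By nesting, $c(\partial\tau)$ is a reduced cycle in $U_\tau(2s_{j-1}+3\varepsilon)$. By filling, it bounds a chain in $U_\tau(s_j)$, which we take as $c(\tau)$.

By disjointness, disjoint faces are sent to chains with disjoint supports in $\mathbb R^d\subset\mathbb R^{2q}$. This contradicts the theorem of Section 2.3. ∎

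*Proof of Theorem 4.2(2).* The condition $d\le2k+2$ means that $k\ge q-1$. Take $t=1/20$ and $u_a=\mathbb E_{f_a}\hat f_n$. The law of $X_1$ is affine in $a$, so $\omega=0$. For each $n$, Proposition 4.3 gives some $a\in\mathcal A_t$ with
$$\ell_k(\hat f_n,f_a)\ge\frac{2^{-q-4}}{20}-\|\hat f_n-u_a\|_\infty.$$
The set $\mathcal A_t$ is finite, so (2) holds uniformly over it. The result follows. ∎

*Proof of Corollary 4.4.* For each $x$, the function $u_a(x)=\mathbb E_{f_a}\hat f_n(x)$ is a polynomial of degree at most $D$ in $a$. It is bounded by $\Lambda$ on $[-\frac1{10},\frac1{10}]^N$. Apply Bernstein's polynomial inequality twice along lines. The second derivatives are then at most $c\Lambda D^2$ on $[-\frac1{20},\frac1{20}]^N$.

Hence $\omega\le c'\Lambda D^2t^2$ for $t\le1/40$, where $c,c'$ depend only on $d$. Take $t$ to be a small enough multiple of $1/(\Lambda D^2)$, so that $\omega<2^{-q-4}t$. Proposition 4.3 and the triangle inequality give the claim. ∎

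### 5.4 Proof of Theorem 4.5

The case $\mu\le1/\sqrt2$ is Theorem 4.2(2) with $d=2$ and $k=0$. Assume now that $\mu>1/\sqrt2$.

Use the notation of Section 5.1, with $\nu=\max_v|\hat f_v-\mathbb E\hat f_v|$. Then (3) still holds and implies (2). By $(*)$, $\hat f^\triangle$ is close to $f$. By Lemma 5.4, it suffices to prove local $0$-acyclicity.

Each point of $\{\hat f^\triangle\ge\lambda\}$ is joined within this set to a vertex of its triangle. So consider vertices $v_1,v_2\in B(x,\kappa h)$ with values at least $\lambda$. Put
$$s=(\kappa+35)h,\qquad\rho=5s/\mu^2+3h.$$
Because $\mu>1/\sqrt2$, we can choose $\rho'=O(h)$ with
$$\mu(\rho'-\rho-2h)\ge\rho'/\sqrt2+2h.\tag{5}$$
Apply Lemma 5.3 to $B(x,2\rho')$ to obtain $\lambda'$ and $U$. We will join $v_1$ to $v_2$ in $\{\hat f^\triangle\ge\lambda'\}\cap B(x,2\rho')$.

Inside this ball, a vertex whose averaging disc lies in $U$ has value at least $\lambda'$. The discs of $v_1$ and $v_2$ meet $U$.

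**Step 1: moving away from the discontinuities.** Let $v$ be a vertex of depth less than $5h$ whose disc contains a point $z\in\overline{M_i}\subset U$. Follow an escape path from $z$ to a point $y$ with $|y-v|=h$. Then
$$d_\Sigma(y)\ge d_\Sigma(z)+0.95\mu h\ge d_\Sigma(z)+0.67h.$$
One of the six neighbors $v'$ of $v$ is within $2h\sin(\pi/12)<0.52h$ of $y$. So $v'\in M_i$ and $d_\Sigma(v')\ge d_\Sigma(z)+0.15h$. In particular, its disc lies in $M_i$.

Repeat with $v'$ in place of both $v$ and $z$. In at most $34$ steps, $v_1$ and $v_2$ are joined at level $\lambda'$ to vertices $w_1,w_2\in U\cap B(x,s)$ of depth at least $5h$.

Call a path *safe* if it lies in $B(x,\rho')$ and stays at distance at least $2h$ from $U^c$. Every triangle met by a safe path has all three values at least $\lambda'$. It is therefore enough to find a safe path from $w_1$ to $w_2$.

Suppose that there is none. Then $B(x,\rho')$ meets $\Sigma$, since otherwise the segment $[w_1,w_2]$ would be safe. For large $n$, every escape path starting in this disc must then leave it.

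**Step 2: the complement of $U$ is locally connected together.** From any $z\in B(x,\rho+2h)$, follow an escape path until it first meets $\partial B(x,\rho')$, at a point $y(z)$. By (5), this point has depth at least $\rho'/\sqrt2+2h$. Let $\gamma_1,\gamma_2$ be the paths obtained from $w_1,w_2$. They have depth at least $5h$ and are safe.

Take $z,z'\in B(x,\rho+2h)\setminus U$. Their escape paths stay outside $U$. Among the four points $y(w_1),y(w_2),y(z),y(z')$ on the circle, two are at distance at most $\sqrt2\rho'$. The segment between them has depth at least $2h$, so it lies in a single piece.

This segment cannot join a point of $U$ to a point of $U^c$. Nor can it join $y(w_1)$ to $y(w_2)$, since that would complete a safe path. It therefore joins $y(z)$ to $y(z')$. Thus any two points of $B(x,\rho+2h)\setminus U$ are connected in $B(x,\rho')\setminus U$.

**Step 3: a winding number.** By Lemma 5.2, a path $\gamma_0$ joins $w_1$ to $w_2$ in $U\cap B(x,\rho-3h)$. Form a loop $\Gamma$ from $\gamma_0,\gamma_1,\gamma_2$ and a path that joins $y(w_1)$ to $y(w_2)$ outside $B(x,\rho')$.

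Let $S=\partial B(x,\rho)$, and let $Z$ be the set of points of $S$ at distance less than $2h$ from $U^c$. Each point of $Z$ is joined to $U^c$ by a segment of length less than $2h$, and this segment avoids $\Gamma$. By Step 2, the winding number of $\Gamma$ is constant on $Z$.

Since there is no safe path, $\gamma_1$ and $\gamma_2$ are disjoint, and every arc of $S$ joining them meets $Z$. By compactness, finitely many points of $Z$ cut $S$ into arcs, each of which meets at most one of $\gamma_1,\gamma_2$.

Each of these arcs has intersection number zero with $\Gamma$, because the winding numbers at its endpoints agree. Only the parts $\gamma_1$ and $\gamma_2$ of the loop meet $S$. Hence each arc has intersection number zero with $\gamma_1$, and so does $S$. But $\gamma_1$ goes from the inside of $S$ to the outside. This contradiction completes the proof. ∎

### 5.5 Proof of Theorem 4.6

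**The density.** Let $b=1/20$ and $\eta=1/200$. Write points as $(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$, and set
$$D^+=\{|y'|<\min(y_1,2b-y_1)\},\qquad D^-=-D^+.$$
We call $D^+\cup D^-$ a *bow tie*. In the plane it consists of two squares touching at a corner, as in the example of Henneuse (2024c). Each half contains the ball of radius $b/2$ about its center.

Let $p_1,\dots,p_4$ be the points whose first two coordinates lie in $\{\frac14,\frac34\}$ and whose other coordinates equal $\frac12$. For $i=1,2$, let $E_i=D_i^+\cup D_i^-$ be a bow tie centered at $p_i$, with its axis along the $i$th coordinate direction. Let $E_3,E_4$ be the open balls of radius $b/2$ about $p_3,p_4$. With $(w_1,\dots,w_4)=(1,1,2,\eta)$, define
$$f(y)=w_iH-C|y-p_i|^\alpha\quad\text{on }\overline{E_i},$$
and $f=0$ elsewhere. The constant $H$ is chosen so that $\int f=1$. The support has volume at most $4\cdot5^{-d}$, so $H\ge1$.

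By Lemma A.2, $f\in S_d$. Each $\overline{E_i}$ is star-shaped about $p_i$, so the modes are exactly $p_1,\dots,p_4$. Condition A4 holds by construction.

Let $f^\circ=H(\mathbf 1_{E_1}+\mathbf 1_{E_2}+2\cdot\mathbf 1_{E_3})$. Then $|f-f^\circ|\le\eta H$ almost everywhere, and so
$$\|u-K*f^\circ\|_\infty\le2\eta H.\tag{6}$$
If $\sup u\le(2-\eta)H$, both conclusions follow from $\max f=2H$. Assume the contrary.

**The kernel is concentrated.** Let $-Y$ have density $K$, so that $K*f^\circ(z)=\mathbb Ef^\circ(z+Y)$. By (6), some $z$ satisfies $\mathbb P(z+Y\in E_3)\ge1-3\eta$. After translating $K$ and $u$ together, we may assume that
$$\mathbb P(|Y|<b/2)\ge1-3\eta.\tag{7}$$

**One bow tie is split.** Put $m_i^\pm(z)=\mathbb P(z+Y\in D_i^\pm)$. We claim that, for some $i\in\{1,2\}$,
$$m_i^+(z)=m_i^-(z)\ \Longrightarrow\ m_i^+(z)+m_i^-(z)\le\tfrac23\qquad\text{for all }z.\tag{8}$$
Otherwise there are $z_1,z_2$ such that each of the four sets
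$$A^\pm=D_1^\pm-z_1,\qquad B^\pm=D_2^\pm-z_2$$
contains $Y$ with probability greater than $1/3$.

The sets $A^+,A^-$ are disjoint, and so are $B^+,B^-$. Hence each set of one pair meets a set of the other. After relabeling $B^\pm$ if necessary, there are points $y\in A^+\cap B^+$ and $\tilde y\in A^-\cap B^-$. Let $v=y-\tilde y$. The first bow tie gives $|v_1|>|v_2|$, and the second gives $|v_2|>|v_1|$. This contradiction proves (8).

**Conclusion.** By (6) and (7), $u\ge(1-5\eta)H>0.95H$ at $p_3$ and at the centers of the four halves $D_i^\pm$. Outside the disjoint closed $b/2$-neighborhoods of $E_1,E_2,E_3$, we have $u\le8\eta H$.

Take $i$ as in (8). In the neighborhood of $E_i$,
$$u\le(m_i^++m_i^-+8\eta)H.$$
The continuous function $m_i^+-m_i^-$ has opposite signs at the centers of the two halves. Every path between these centers thus contains a point where $u\le(\frac23+8\eta)H<0.75H$. It follows that
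$$\operatorname{rank}\big(H_0(\{u\ge0.95H\})\to H_0(\{u\ge0.75H\})\big)\ge4.$$
The set $\{f\ge0.85H\}$ has only three components. So $\ell_0(u,f)\ge0.1H$, which proves the first assertion.

For the second assertion, the rank bound gives four points of the diagram with birth at least $0.95H$ and lifetime at least $0.2H$. A point matched to $p_4$ is born below $2\eta H$. Since $u\ge-\eta H$, its lifetime is at most $3\eta H$. Any threshold that keeps this point therefore keeps at least five points, whereas $f$ has four modes. ∎

## 6 Discussion

Where several pieces of a density meet, they are all in contact at one point. A linear estimate has to reproduce these contacts by paths and membranes that avoid each other. Up to degree $k$, there is room for this in general exactly when $d\ge2k+3$. A local maximum of cell averages is not subject to this constraint, which explains the role of thickening in Henneuse (2024c).

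The results have some limitations. The lower bound concerns the degrees $0,\dots,k$ jointly and requires small fluctuations. Linearity is understood pointwise, so a histogram that takes the maximum on shared faces is not covered. The smoother of Theorem 4.2(1) shows that the dimension threshold is exact, but it oscillates near the cell boundaries, and $\hat g$ is the natural choice in practice. The tuning of both uses $\alpha$ and $\mu$.

Two questions remain open. For $3\le d\le2k+2$, we have not determined the critical value of $\mu$, and only show that it is at least $1/\sqrt d$. We also do not know for which $\mu>1/\sqrt2$ the Gaussian kernel is consistent.

## Appendix A: The $\mu$-reach of the examples

**Lemma A.1.** Let $A$ be a finite union of closed faces of a cubical grid of step $s$ in $\mathbb R^d$. Then $\operatorname{reach}_{1/\sqrt d}(A)\ge s/2$.

*Proof.* Let $0<d_A(x)<s/2$, and let $p\in A$ be a closest point to $x$. Each coordinate $p_j$ equals either $x_j$ or the grid value nearest to $x_j$. So there is $\xi\in\{-1,1\}^d$, independent of $p$, such that
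$$\langle x-p,\xi\rangle=\|x-p\|_1\ge d_A(x).$$
Averaging over closest points gives $\langle\nabla d_A(x),\xi\rangle\ge1$. Hence $|\nabla d_A(x)|\ge1/\sqrt d$. ∎

**Lemma A.2.** The sets of Section 5.5 satisfy $\operatorname{reach}_{1/\sqrt2}\big(\bigcup_i\partial E_i\big)\ge1/40$.

*Proof.* The four sets are at mutual distance at least $0.3$, so they can be treated separately. The two spheres have reach $b/2=1/40$. The boundary of a planar bow tie consists of edges of a rotated grid of step $b\sqrt2$, so Lemma A.1 applies to it.

For $d\ge3$, the bow tie is invariant under rotations about its axis. If $x$ is off the axis, its closest points lie in the plane spanned by $x$ and the axis, and the gradient is the planar one. If $x$ is on the axis, symmetry places the center of the smallest enclosing ball on the axis. This center is then the same as in a planar section. ∎

Assumption A3 for the density of Theorem 4.6 follows by taking two pieces, $\bigcup_iE_i$ and its exterior, which have the same boundary.
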